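# STRUCTURED NONLINEAR SYSTEM IDENTIFICATION WITHOUT MEASURABILITY: A SYMMETRY TEST FOR GENERIC ANALYTIC NONLINEARITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The identifiability test of (Hsu *et al.*, 2006) for static nonlinearities embedded in a known linear system requires their inputs to be measurable and co-measurable. We remove both hypotheses for discrete-time models with a rational linear block, no algebraic loops, and generic analytic nonlinearities vanishing at the origin. Under connectivity, excitation and separation conditions, the nonlinearities are identifiable if and only if the linear block has no nontrivial static symmetry. For single-input nonlinearities we obtain a finite necessary and sufficient test without these three conditions. When the test is passed, a kernel estimate is consistent under stability and small-gain assumptions, for bounded i.i.d. inputs and innovations whose support contains a neighborhood of the origin.

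**Keywords:** nonlinear system identification, linear fractional transformation, identifiability, symmetry, kernel, convergence

## 1. INTRODUCTION

A structured nonlinear system is an interconnection of linear time-invariant (LTI) systems and static maps. It can be written as a linear fractional transformation (LFT) of one LTI block $\mathcal L$ and one block-diagonal map $w=f(z)$. The basic question is whether $\mathcal L$ and the input-output behavior determine $f$.

An answer is given in (Hsu *et al.*, 2006) under two hypotheses. The signal $z$ must be *measurable*, that is, computable from the data without knowing $f$. It must also be *co-measurable*, that is, the input must be able to reproduce any effect of $w$ on $z$. Identifiability then holds exactly when $\mathcal L_{yw}X\mathcal L_{zu}=0$ has no nonzero block-diagonal constant solution. Measurability also underlies the convergence theory, there and in (Hsu *et al.*, 2008). It typically fails as soon as one unknown map drives another through an unmeasured signal. The input-output map is then a composition of unknown functions, and the problem is no longer linear in $f$.

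Results on hidden nonlinearities concern particular architectures. Systems with one nonlinearity are unique up to scalings, delays and loop transformations (Boyd and Chua, 1985). For acyclic networks of unknown functions, sufficient path conditions are available when every node is excited or measured (Vizuete and Hendrickx, 2024; 2025). Static networks with one hidden layer of unknown functions are treated under rank conditions in (Fronzi, 2026). When the nonlinearities are known and the weights are not, see (Albertini and Sontag, 1993; Vanelli and Hendrickx, 2024). Differential algebra is applied to unknown functions in differential equations in (Loman *et al.*, 2026).

In this paper, $\mathcal L$ is an arbitrary causal rational block without algebraic loops, and the true nonlinearity is analytic and generic. Neither $\mathcal L$ nor the competing analytic nonlinearity needs to be generic. We prove the following.

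1. Under Assumptions A.1–A.3, the input-output map determines the hidden signals up to relabeling, delays and static reparametrization. This holds even among models with a different linear block, provided that they have no more nonlinearities of each input dimension (Theorem 1).
2. Under the same assumptions, $f$ is identifiable if and only if $\mathcal L$ has no nontrivial static symmetry. One linear equation decides whether the ambiguity is finite, and a finite ambiguity is described exactly (Theorem 2).
3. For single-input nonlinearities, A.1–A.3 can be dispensed with, and a finite test decides every structure (Theorem 3).
4. When the test is passed, the kernel estimate is consistent under Assumptions C.1–C.3, with $z$ unmeasurable and corrupted by noise (Theorem 4).

Several tools are borrowed. Elimination of unknown functions by repeated differentiation goes back to (Abel, 1823). Field derivations are used to study functional relations in (Ax, 1971). Our use of them parallels the tangent space method for generic tensor identifiability (Chiantini and Ottaviani, 2012). The convergence argument follows (Ljung, 1978).

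### NOTATION

| | |
|---|---|
| $\lambda$ | unit delay |
| $M_k$ | coefficient of $\lambda^k$ in a transfer matrix $M$ |
| $f_i$, $D_i$ | $i$th nonlinear block and its Jacobian at $0$ |
| $p_i$, $r_i$ | numbers of inputs and outputs of $f_i$ |
| $\xi$, $\xi^i$ | $(z,w)$ and its part $(z^i,w^i)$ |
| $\mathcal M(\mathcal L,f)$ | input-output map |
| $\mathcal B$ | behavior of $\mathcal L$ |
| $a_i$, $b_i$ | least delays from $u$ to block $i$ and from block $i$ to $y$ |
| $P(\zeta)$ | span of the gradients of $\zeta$ |

Objects of a second model carry a tilde.

## 2. PROBLEM FORMULATION

All signals vanish for $t<0$. A *model* $(\mathcal L,f)$ is a system

$$
y=\mathcal L_{yu}u+\mathcal L_{yw}w,\qquad z=\mathcal L_{zu}u+\mathcal L_{zw}w,\qquad w^i_t=f_i(z^i_t),\quad i=1,\dots,m. \tag{1}
$$

The entries of $\mathcal L$ are real rational functions of $\lambda$ with no pole at $0$. The matrix $\mathcal L_{zw}(0)$ is strictly block lower triangular, so there are no algebraic loops. Each $f_i:\mathbf R^{p_i}\to\mathbf R^{r_i}$ is analytic near $0$, satisfies $f_i(0)=0$, and is identified with its germ. Noise is introduced in Section 7.

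Every signal at time $t$ is a convergent power series in $u_0,\dots,u_t$. The collection of the series $y_t$ is the input-output map $\mathcal M(\mathcal L,f)$.

**Definition 1.** $f$ is *identifiable* if $\mathcal M(\mathcal L,\tilde f)=\mathcal M(\mathcal L,f)$ implies $\tilde f=f$.

Fix a finitely generated field $\mathbb F\subset\mathbf R$ containing the coefficients of $\mathcal L$. If these are rational, one can take $\mathbb F=\mathbf Q$.

**Definition 2.** $f$ is *generic* if its Taylor coefficients of positive degree are algebraically independent over $\mathbb F$.

Since $\mathbb F$ is countable, a random $f$ is almost surely generic whenever each finite set of its coefficients has a joint density. Some restriction of this kind is natural. For instance, $y_t=f_2(u_t+f_1(u_{t-1}))$ determines $f$ if $f_2'(0)\ne0$, but says nothing about $f_1$ if $f_2=0$.

The *behavior* $\mathcal B$ is the $\mathbf R(\lambda)$-vector space of all $(u,y,\xi)$ satisfying the two linear equations in (1). Its dimension is $\dim u+\dim w$. Let

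$$
H=\begin{bmatrix}I&-\mathcal L_{zw}\\0&\mathcal L_{yw}\end{bmatrix},\qquad V=\begin{bmatrix}\mathcal L_{zu}&\mathcal L_{zw}\\0&I\end{bmatrix}.
$$

On $\mathcal B$ we have $\xi=V(u,w)$. A change $\Delta\xi$ of the internal signals is compatible with the same $u$ and $y$ exactly when $H\Delta\xi=0$.

**Definition 3.** A *static map* $T$ between two models consists of a bijection $\pi$ of their blocks with $\tilde p_{\pi(i)}=p_i$, integers $k_i$, and constant real matrices $T_i$. It leaves $u$ and $y$ unchanged and acts on the internal signals by

$$
\tilde\xi^{\pi(i)}=\lambda^{k_i}T_i\,\xi^i .
$$

We abbreviate this as $\tilde\xi=T\xi$. Scalings and loop transformations are special cases.

## 3. ASSUMPTIONS

The *graph* of $\mathcal L$ has vertices $u,1,\dots,m,y$. It has an edge for each nonzero submatrix of $\mathcal L$ from $u$ or $w^j$ to $z^i$ or $y$. The weight of an edge is the order to which that submatrix vanishes at $\lambda=0$. Every cycle has positive weight. Let $a_i$ and $b_i$ be the least weights of paths from $u$ to $i$ and from $i$ to $y$.

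It will be convenient to insert a fictitious disturbance, $w^i_t=f_i(z^i_t)+d^i_t$. For a signal $v$, let $\partial^i_sv_t$ denote $\partial v_t/\partial d^i_s$ at $d=0$, which is a power series in $u$. Unless stated otherwise, $d=0$. With $D=\operatorname{diag}(D_i)$, the linearization at the origin has transfer matrices

$$
\ell=(I-\mathcal L_{zw}D)^{-1}\mathcal L_{zu},\qquad \Gamma=\mathcal L_{yw}(I-D\mathcal L_{zw})^{-1}
$$

from $u$ to $z$ and from $d$ to $y$. Their parts belonging to block $i$ are $\ell_i$ and $\Gamma_i$.

Let $\mathcal Q$ be the fraction field of the formal power series in the finitely many input variables under consideration. For a tuple $\zeta$ of series, $P(\zeta)$ is the $\mathcal Q$-span of their gradients. The *rank* of $\zeta$ is $\dim P(\zeta)$.

The following assumptions refer to a generic $f$.

**A.1** (Connectivity) Every block lies on a path from $u$ to $y$.

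**A.2** (Excitation) The rows of each $\ell_i$ are linearly independent over $\mathbf R$.

**A.3** (Separation) For all $i\neq j$ and $k\in\mathbf Z$, the rank of $(z^i_t,z^j_{t+k})$ exceeds $p_j$ for some $t$.

Assumption A.3 says that no block input is a static function of another, even after a time shift. Maps that share an input are to be grouped into one multi-output block. Given A.2, a sufficient condition for A.3 is that no identity $\ell_i=\lambda^kM\ell_j$ holds with $i\ne j$ and $M$ constant.

The Taylor coefficients of all signals are polynomials over $\mathbb F$ in those of $f$. Hence A.2 and A.3 hold for every generic $f$ once they hold for a single $f$. They are properties of $\mathcal L$.

We repeatedly use the *shift property*. Setting $u_0=0$ and renaming $u_{s+1}$ as $u_s$ turns $v_{t+1}$ into $v_t$, and $\partial^i_{s+1}v_{t+1}$ into $\partial^i_sv_t$. In particular, the rank of any tuple of signals taken at fixed offsets from $t$ is nondecreasing in $t$, and so is eventually constant.

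**Lemma 1.** Let A.1 hold. For every $f$, the series $z^i_t$ involves only $u_s$ with $s\le t-a_i$, and $\partial^i_sy_t=0$ for $t<s+b_i$. For generic $f$, the matrices $\ell_i$ and $\Gamma_i$ vanish at $\lambda=0$ to order exactly $a_i$ and $b_i$.

*Proof.* The first statement follows by tracing dependencies along the graph.

The coefficient of $\lambda^{a_i}$ in $\ell_i$ is a sum over walks of weight $a_i$ from $u$ to $i$. These walks contain no cycles. Choose one with the fewest intermediate blocks, and set all other $D_j$ to zero. A second surviving walk would skip forward along the chosen one at its first deviation. That would produce a walk of the same weight with fewer blocks.

The coefficient is therefore a single product of nonzero matrices alternating with free matrices $D_j$. This product is nonzero for suitable $D$, hence for generic $D$. The argument for $\Gamma_i$ is the same. ∎

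**Lemma 2.** Let A.1 and A.2 hold and let $f$ be generic. Fix $i$ and an integer $k$. For all large $s$, the map $z^i_s$ is a submersion at $u=0$, and $P(z^i_s)\not\subset P(z^i_{s'})$ for $s'\ne s$. If A.3 holds, then also $P(z^i_s)\not\subset P(z^j_{s'})$ for all $j\neq i$ and $s'\le s+k$.

*Proof.* The submersion property is A.2. An inclusion $P(z^i_s)\subset P(z^i_{s'})$ would then be an equality. This is impossible for $s'\neq s$, because by Lemma 1 the two tuples have different most recent inputs.

If $s'<s-a_i$, then $z^j_{s'}$ does not involve $u_{s-a_i}$, whereas $z^i_s$ does. Finitely many offsets $s'-s$ remain, and A.3 with the monotonicity of rank covers them. ∎

## 4. VARIATIONS OF A GENERIC NONLINEARITY

We wish to differentiate the identity $\mathcal M(\mathcal L,f)=\mathcal M(\tilde{\mathcal L},\tilde f)$ with respect to $f$, although $\tilde f$ is not known to depend smoothly on $f$. Derivations make this possible.

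A *derivation* of $\mathbf R$ is an additive map $\delta:\mathbf R\to\mathbf R$ with $\delta(xx')=x\,\delta x'+x'\,\delta x$. We use two standard facts (Lang, 2002, Chapter VIII). A derivation can be prescribed arbitrarily on algebraically independent elements, and in characteristic zero it extends to any larger field.

We let $\delta$ act on formal power series coefficient by coefficient. Then

$$
\delta[\varphi(\zeta)]=(\delta\varphi)(\zeta)+\varphi'(\zeta)\,\delta\zeta .
$$

Suppose that $\delta$ vanishes on the coefficients of $\mathcal L$. Applying it to (1) gives the variational equations for the disturbance $d=(\delta f)(z)$. So every signal $v$ of the model satisfies

$$
\delta v_t=\sum_{j,s}\partial^j_sv_t\;(\delta f_j)(z^j_s). \tag{2}
$$

**Lemma 3.** Let $f$ be generic, and let $\mathbb F'\subset\mathbf R$ be a finitely generated extension of $\mathbb F$. There is an integer $\nu\geq 1$ with the following property. For each scalar component $f_{i,\alpha}$ and each real polynomial $h$ in $p_i$ variables with no terms of degree below $\nu$, some derivation vanishes on $\mathbb F'$, sends $f_{i,\alpha}$ to $h$, and annihilates the other components of $f$.

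*Proof.* Let $S$ be the set of Taylor coefficients of $f$. Choose a finite $S_0\subset S$ that minimizes the transcendence degree $\tau$ of $\mathbb F'(S_0)$ over $\mathbb F(S_0)$.

For finite $S_1\subset S\setminus S_0$, the field $\mathbb F'(S_0,S_1)$ has transcendence degree at least $|S_1|+\tau$ over $\mathbb F(S_0)$. It therefore has degree at least $|S_1|$ over $\mathbb F'(S_0)$. Thus $S\setminus S_0$ is algebraically independent over $\mathbb F'(S_0)$.

We may set $\delta=0$ on $\mathbb F'(S_0)$ and prescribe $\delta$ freely on $S\setminus S_0$. Take $\nu$ larger than the degree of every coefficient in $S_0$. ∎

We call the polynomials $h$ of Lemma 3 *admissible*.

Let $\zeta$ be a tuple of series without constant terms. A *$\zeta$-module* is a set of the form $\{\sum_{l=1}^nG_l\varphi_l(\zeta)\}$, where the $G_l\in\mathcal Q$ are fixed and the $\varphi_l$ range over all formal power series. A *vector field* is a $\mathcal Q$-linear combination of the partial derivatives in $u$. By the product and chain rules, a vector field maps a $\zeta$-module into a $\zeta$-module.

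**Lemma 4.** Suppose that $P(\zeta_0)\ne0$ and $P(\zeta_0)\not\subset P(\zeta_b)$ for $b=1,\dots,n$. Let $M_b$ be a $\zeta_b$-module and let $R\in\mathcal Q$. If

$$
R\,h(\zeta_0)\in M_1+\dots+M_n
$$

for every admissible $h$, then $R=0$.

*Proof.* A real vector space is not a finite union of proper subspaces. So some real linear combination $x\neq0$ of the entries of $\zeta_0$ has $\nabla x\notin P(\zeta_b)$ for all $b\geq1$.

We show by induction on $n$ that no nonzero polynomial $\Pi$ over $\mathcal Q$ satisfies $\Pi(j)x^j\in M_1+\dots+M_n$ for all integers $j\ge\nu$. The lemma is the case $\Pi=R$. For $n=0$, the polynomial $\Pi$ would have infinitely many roots.

For $n\geq1$, choose a vector field $Y$ with $Y\zeta_n=0$ and $Yx=x$. Let $G_1,\dots,G_l$ generate $M_n$. The vectors $(Y^qG_1,\dots,Y^qG_l)$, $q=0,\dots,l$, are linearly dependent over $\mathcal Q$. Hence some operator

$$
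\Lambda=Y^q+c_1Y^{q-1}+\dots+c_q,\qquad c_1,\dots,c_q\in\mathcal Q,
$$

annihilates all the generators. Since $Y\zeta_n=0$, it annihilates $M_n$. It maps every other $M_b$ into a $\zeta_b$-module.

Finally, $Y(\Pi(j)x^j)=(j\Pi(j)+(Y\Pi)(j))x^j$. Hence $\Lambda(\Pi(j)x^j)=\Pi_1(j)x^j$, where $\Pi_1$ has the same leading coefficient as $\Pi$. This contradicts the induction hypothesis. ∎

## 5. RECOVERY OF THE INTERNAL SIGNALS

The next theorem takes the place of measurability. It allows the competing model to have a different linear block.

**Theorem 1.** Let $\mathcal L$ satisfy A.1–A.3 and let $f$ be generic. Let $(\tilde{\mathcal L},\tilde f)$ be any model with the same input-output map that has, for each $p$, no more $p$-input blocks than $(\mathcal L,f)$. Then the two models have equally many $p$-input blocks, and there are a static map $T$ and analytic germs $\Phi_i$ with the following properties.

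1. $\tilde\xi^{\pi(i)}_{t+k_i}=\Phi_i(z^i_t)$ for all $i$ and $t$. If $\tilde{\mathcal L}=\mathcal L$, then $k_i=a_{\pi(i)}-a_i$.
2. $T\mathcal B\subset\tilde{\mathcal B}$.
3. Either $\Phi_i(z)=T_i(z,f_i(z))$ for all $i$, or a second static map $T'\ne T$, with the same $\pi$ and $k_i$, satisfies $T'\mathcal B\subset\tilde{\mathcal B}$.
4. Suppose that $\dim\tilde w\le\dim w$ and that the columns of each $\Gamma_i$ are linearly independent over $\mathbf R$. Then every $T_i$ is invertible and $T\mathcal B=\tilde{\mathcal B}$.

The hypotheses of part 4 are automatic when all blocks of both models have one output. The input-output map then determines $\mathcal L$ itself up to relabeling, delays and constant transformations of the pairs $(z^i,w^i)$. This is a generic counterpart of the theorem of (Boyd and Chua, 1985) for any number of nonlinearities.

*Proof.* Apply Lemma 3 with $\mathbb F'$ generated by $\mathbb F$ and the coefficients of $\tilde{\mathcal L}$. Below, $\delta$ is the derivation associated with $f_{i,\alpha}$ and an admissible $h$. A subscript $\alpha$ on a matrix selects a column.

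*Step 1: matching the blocks.* Fix $i$, let $s$ be large, and put $t=s+b_i$. By Lemma 1, we can choose $\alpha$ with $(\partial^i_sy_t)_\alpha\neq0$. Apply $\delta$ to $y_t=\tilde y_t$, and use (2) in both models:

$$
\sum_{s'\le s}(\partial^i_{s'}y_t)_\alpha\,h(z^i_{s'})=\sum_{j,\;s'\le t}\tilde\partial^j_{s'}\tilde y_t\;(\delta\tilde f_j)(\tilde z^j_{s'}).
$$

Move the terms with $s'<s$ from the left side to the right. Lemmas 2 and 4 then give

$$
P(z^i_s)\subset P(\tilde z^j_{s+k}) \tag{3}
$$

for some $(j,k)$ with $\tilde\partial^j_{s+k}\tilde y_t\neq0$. Since $z^i_s$ involves $u_{s-a_i}$, we have $-a_i\le k\le b_i$. If $\tilde{\mathcal L}=\mathcal L$, Lemma 1 sharpens this to

$$
a_j-a_i\le k\le b_i-b_j. \tag{4}
$$

One pair $(j,k)=(\pi(i),k_i)$ occurs for infinitely many $s$. Ranks are eventually constant, so (3) holds for this pair and all large $s$. In particular, $\tilde p_{\pi(i)}\ge p_i$.

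Whenever $\tilde p_{\pi(i)}=p_i$, the inclusion (3) is an equality. In that case A.3 prevents any other block from being sent to $\pi(i)$.

Now proceed by downward induction on $p$. Suppose that $\pi$ preserves the input dimension of every block with more than $p$ inputs. By the counting hypothesis, the images of these blocks exhaust the blocks of the second model with more than $p$ inputs. Each $p$-input block must therefore go to a $p$-input block. It follows that $\pi$ is a bijection preserving input dimensions.

If $\tilde{\mathcal L}=\mathcal L$, both bounds in (4) sum to zero over $i$. This forces $k_i=a_{\pi(i)}-a_i$.

For large $s$, complete the submersion $z^i_s$ to an analytic coordinate system. Equality in (3) shows that $\tilde z^{\pi(i)}_{s+k_i}$ does not depend on the added coordinates. Hence $\tilde\xi^{\pi(i)}_{s+k_i}$ is a unique analytic function of $z^i_s$. By the shift property, this function does not depend on $s$, and the identity holds for all $s$. This proves part 1.

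*Step 2: construction of $T$.* Let $\tilde H^j$ be the columns of $\tilde H$ that multiply $\tilde\xi^j$, and let $V^i$ be the rows of $V$ that give $\xi^i$. Choose $n\ge0$ with $n+k_i\ge0$ for all $i$, and define the causal matrices

$$
F^i=\lambda^{n+k_i}\tilde H^{\pi(i)},\qquad J=\lambda^n\begin{bmatrix}\tilde{\mathcal L}_{zu}&0\\ \mathcal L_{yu}-\tilde{\mathcal L}_{yu}&\mathcal L_{yw}\end{bmatrix}.
$$

A static map with these $\pi$ and $k_i$ sends $\mathcal B$ into $\tilde{\mathcal B}$ exactly when

$$
\sum_iF^iT_iV^i=J. \tag{5}
$$

In the first model, with the disturbance $d$ present, define the signal

$$
E=\sum_iF^i[\Phi_i(z^i)]-J(u,w).
$$

By part 1 and the linear equations of the second model, $E=0$ when $d=0$. Applying $\delta$ to this identity and using (2) gives

$$
\sum_{s'\le t}(\partial^i_{s'}E_t)_\alpha\,h(z^i_{s'})+\sum_{j,\;s'\le t}F^j_{t-s'}\,(\delta\Phi_j)(z^j_{s'})=0. \tag{6}
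$$

Fix $i$ and $k\ge0$, and take $t=s+k$ with $s$ large. Apply to (6) any vector field $Y$ with $Yz^i_s=0$. The term containing $(\delta\Phi_i)(z^i_s)$ disappears. Each entry of $(Y\partial^i_sE_{s+k})_\alpha\,h(z^i_s)$ then lies in a fixed sum of $z^j_{s'}$-modules with $(j,s')\ne(i,s)$.

Lemmas 2 and 4, applied for each $\alpha$, give $Y\partial^i_sE_{s+k}=0$. As in Step 1, we conclude that

$$
\partial^i_sE_{s+k}=\rho_k(z^i_s)\qquad\text{for all }s\ge0,
$$

with an analytic matrix $\rho_k$ that does not depend on $s$.

Next, suppose that finitely many real rows $\eta_k$ satisfy $\sum_k\eta_kF^i_k=0$. Combine the equations (6) at the times $t=s+k$ with weights $\eta_k$. The terms containing $(\delta\Phi_i)(z^i_s)$ cancel, and Lemmas 2 and 4 give $\sum_k\eta_k\rho_k=0$.

Thus every real linear relation among the rows of the $F^i_k$ also holds among the rows of the $\rho_k$. By linear algebra, there is an analytic matrix $N_i(z)$ such that

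$$
\rho_k=-F^i_kN_i\qquad\text{for all }k\geq0. \tag{7}
$$

Define

$$
\Theta_i(z)=\big[\,\Phi_i'(z)-N_i(z)f_i'(z)\quad N_i(z)\,\big].
$$

Let $\dot u$ and $\dot w$ be arbitrary sequences. Put $\dot\xi=(\dot z,\dot w)=V(\dot u,\dot w)$ and $\dot d^i=\dot w^i-f_i'(z^i)\dot z^i$. Then $\dot\xi$ is the first variation of $\xi$ at $(u,0)$ in the direction $(\dot u,\dot d)$.

We compute the corresponding variation of $E$ in two ways. By definition, it equals $\sum_iF^i[\Phi_i'(z^i)\dot z^i]-J(\dot u,\dot w)$. Since $E$ vanishes on $d=0$, by (7) it also equals $-\sum_iF^i[N_i(z^i)\dot d^i]$. Hence, identically in $u$,

$$
\sum_iF^i\big[\Theta_i(z^i)\,\dot\xi^i\big]=J(\dot u,\dot w). \tag{8}
$$

At $u=0$ this is (5) with $T_i=\Theta_i(0)$. This proves part 2.

*Step 3: nonlinear ambiguities produce linear ones.* By construction, $\Phi_i'=\Theta_i\begin{bmatrix}I\\ f_i'\end{bmatrix}$. If all the $\Theta_i$ are constant, integration gives the first alternative of part 3.

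Otherwise, let $\mu$ be the least positive degree occurring in any $\Theta_i$, and let $\Theta_i^\mu$ be the homogeneous part of that degree. The terms of degree $\mu$ in (8) give

$$
\sum_iF^i\big[\Theta^\mu_i(\ell_iu)\,\dot\xi^i\big]=0 .
$$

At each time this is a polynomial identity, so it holds for every real input. By A.2, there is a finitely supported $u$ for which the matrices $X_{i,s}=\Theta_i^\mu((\ell_iu)_s)$ are not all zero. Taking $(\dot u,\dot w)$ to be an impulse at time $r$ yields

$$
\sum_{i,s}F^i_{t-s}X_{i,s}V^i_{s-r}=0 \tag{9}
$$

for all $t$ and all $r\ge0$. Delaying $u$ extends (9) to all $r\in\mathbf Z$.

The series $X_i(\omega)=\sum_sX_{i,s}\omega^s$ is rational, because termwise products of linearly recurrent sequences are linearly recurrent. The left side of (9) is the coefficient of $\omega^t\lambda^{t-r}$ in

$$
\sum_iF^i(\omega\lambda)\,X_i(\omega)\,V^i(\lambda),
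$$

so this rational matrix is zero.

Write $X_i(\omega)=(\omega-1)^q\big(X_i^0+O(\omega-1)\big)$, with a common $q\in\mathbf Z$ and with the $X^0_i$ not all zero. Divide by $(\omega-1)^q$ and set $\omega=1$. We obtain $\sum_iF^iX_i^0V^i=0$, so $T_i'=T_i+X_i^0$ also solves (5). This proves part 3.

*Step 4: invertibility.* The germ $\Phi_i$ takes values in the graph of $\tilde f_{\pi(i)}$. Hence $T_i$ maps the graph of $D_i$ into that of $\tilde D_{\pi(i)}$.

Let $(v_z,v_w)\in\ker T_i$. Drive the linearized first model with $u=0$ and an impulse $d^i=v_w-D_iv_z$. The image of this trajectory under $T$ lies in $\tilde{\mathcal B}$ and satisfies $u=0$ and $\tilde w=\tilde D\tilde z$. It is therefore zero. In particular, $y=\Gamma_i(v_w-D_iv_z)=0$, and so $v_w=D_iv_z$.

Consequently, an element of $\mathcal B$ annihilated by $T$ satisfies $u=0$ and $w=Dz$, and must vanish. Comparing dimensions gives $T\mathcal B=\tilde{\mathcal B}$ and $\dim\tilde w=\dim w$.

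If some $T_i$ were not onto, a nontrivial constant relation $\eta\tilde z^j+\eta'\tilde w^j=0$ would hold on $\tilde{\mathcal B}$, where $j=\pi(i)$. The absence of algebraic loops forces $\eta'=0$. Then $\eta\tilde z^j=0$ contradicts the fact that $\tilde z^j_t$ has rank $p_i$ for large $t$. So every $T_i$ is onto. Since the total dimensions agree, every $T_i$ is invertible. ∎

## 6. IDENTIFIABILITY

We now return to a known linear block.

**Definition 4.** Let A.1 hold. A *symmetry* of $\mathcal L$ is a static map from the structure to itself with $k_i=a_{\pi(i)}-a_i$ and $T\mathcal B\subset\mathcal B$. The last condition is equivalent to

$$
H(T-I)V=0. \tag{10}
$$

Symmetries are closed under composition. For a given permutation, (10) is a linear system for the entries of the $T_i$.

Let $\mathbb X$ be the space of constant matrices acting as $\xi^i\mapsto X_i\xi^i$. The symmetries with trivial permutation are the maps $I+X$ with $X\in\mathbb X$ and

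$$
\begin{bmatrix}I&-\mathcal L_{zw}\\0&\mathcal L_{yw}\end{bmatrix}
\begin{bmatrix}X_{zz}&X_{zw}\\X_{wz}&X_{ww}\end{bmatrix}
\begin{bmatrix}\mathcal L_{zu}&\mathcal L_{zw}\\0&I\end{bmatrix}=0. \tag{11}
$$

Each of the four parts of $X$ is block diagonal. If $\mathcal L$ has order $n$, it suffices to impose (11) on the first $2n+1$ impulse response coefficients.

**Lemma 5.** Let $f$ be generic, and let $T$ be a symmetry whose matrices $T_i$ are invertible and have entries in $\mathbb F$. Then $T_i$ maps the graph of $f_i$ onto the graph of an analytic germ $(Tf)_{\pi(i)}$. Moreover, $Tf$ is generic, $\mathcal M(\mathcal L,Tf)=\mathcal M(\mathcal L,f)$, and $Tf\ne f$ unless $T=I$.

*Proof.* Write the first $p_i$ rows of $T_i$ as $[A\;\;B]$. Their kernel has dimension $r_i$, so the graph of some linear map is complementary to it. Hence $\det(A+BD_i)$ is a nonzero polynomial in $D_i$ over $\mathbb F$, and it does not vanish at a generic $D_i$. The inverse function theorem now defines $Tf$.

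Up to any given degree, the coefficients of $f$ and of $Tf$ are rational functions of each other over $\mathbb F$. So $Tf$ is generic.

In a trajectory of $(\mathcal L,f)$, the signal $\xi^i$ vanishes before time $a_i$. Hence $T\xi$ vanishes at negative times. It satisfies the linear equations with the same $u$ and $y$, and it lies on the graphs of $Tf$. This proves equality of the input-output maps.

Suppose that $Tf=f$. The coefficients of $f_{\pi(i)}$ are then rational over $\mathbb F$ in those of $f_i$, so $\pi(i)=i$. Invariance of the graph of $f_i$ under $T_i$ is a family of polynomial identities over $\mathbb F$. By genericity, these hold for every germ.

Linear germs show that $T_i$ preserves a dense set of $p_i$-dimensional subspaces, hence all of them, and so $T_i=cI$. A quadratic germ gives $c^2=c$. Thus $T_i=I$. ∎

We can now state the main result.

**Theorem 2.** Let $\mathcal L$ satisfy A.1–A.3 and let $f$ be generic.

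1. If (11) has a nonzero solution, then infinitely many generic $\tilde f$ have the same input-output map as $f$.
2. Otherwise, the symmetries form a finite group $\mathbb G$ on which $T\mapsto\pi$ is injective. The nonlinearities with the same input-output map as $f$ are exactly the $|\mathbb G|$ distinct germs $Tf$, $T\in\mathbb G$.

In particular, $f$ is identifiable if and only if the identity is the only symmetry of $\mathcal L$.

*Proof.* The inverse of an invertible symmetry is a symmetry, by a dimension count. So by Lemma 5, distinct invertible symmetries with entries in $\mathbb F$ send $f$ to distinct germs.

If (11) has a nonzero solution, it has one with entries in $\mathbb F$, say $X$. The symmetries $I+\epsilon X$, with $\epsilon$ small and rational, prove part 1.

Suppose now that (11) has only the zero solution. Every symmetry has a power with trivial permutation, and that power must be $I$. Hence all symmetries are invertible, they form a group, and each is determined by its permutation. Being the unique solution of a linear system over $\mathbb F$, each has entries in $\mathbb F$. Lemma 5 shows that all the germs $Tf$ have the same input-output map.

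Conversely, let $\tilde f$ have this input-output map, and apply Theorem 1 with $\tilde{\mathcal L}=\mathcal L$. The resulting $T$ is a symmetry. No other symmetry has the same permutation, so $\Phi_i(z)=T_i(z,f_i(z))$. Thus $T_i$ maps the graph of $f_i$ into that of $\tilde f_{\pi(i)}$, which means that $\tilde f=Tf$. ∎

### 6.1 *Single-Input Nonlinearities*

Let all $p_i=1$, with any numbers of outputs. Call a pair of distinct blocks $(i,j)$ *mergeable* if

$$
z^j=\lambda^kc\,\xi^i\quad\text{on }\mathcal B \tag{12}
$$

for a constant row $c$ and an integer $k\geq0$, with $i<j$ in case $k=0$. The row $c$ can be chosen over $\mathbb F$. Under A.1, $k$ is at most the order of vanishing of the row of $V$ that gives $z^j$. Such pairs are therefore found by finitely many linear computations.

To *merge* the pair, put $\chi(z)=c\,(z,f_i(z))$ and replace the two blocks by one block $(f_i,\,f_j\circ\chi)$ in position $i$. Delete the row of $\mathcal L$ for $z^j$, and multiply its columns for $w^j$ by $\lambda^k$. The result is a model of the form (1) with the same input-output map and one block fewer.

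Merging preserves A.1, because every edge into $j$ from a vertex other than $i$ has a counterpart into $i$. After at most $m-1$ merges, we reach a *reduced* structure with no mergeable pair.

**Theorem 3.** Let $\mathcal L$ be any structure of the form (1) with single-input blocks, and let $f$ be generic. Then $f$ is identifiable if and only if A.1 holds and the reduced structure has no symmetry other than the identity.

*Proof.* If A.1 fails, some block either receives the zero signal or has no effect on $y$. Its nonlinearity can be changed freely. So assume A.1. Then A.2 holds by Lemma 1.

*A reduced structure satisfies A.3.* Write $i\sim j$ if $P(z^i_t)=P(z^j_{t+k})$ for some $k$ and all large $t$. Lemma 1 forces $k=a_j-a_i$. This is an equivalence relation, and A.3 fails exactly when some class has at least two members.

Order such a class lexicographically by $(a_l,l)$, and let $i$ and $j$ be its first two members. As in Step 1 of Theorem 1, the signal

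$$
E_t=z^j_{t+k}-\phi(z^i_t)
$$

vanishes on $d=0$ for some analytic germ $\phi$. A derivation with $\delta f_{l,\alpha}=h$ gives

$$
\sum_s(\partial^l_sE_t)_\alpha\,h(z^l_s)=(\delta\phi)(z^i_t).
$$

Fix $l$ and the offset $s-t$, and let $t$ be large. Lemmas 2 and 4 give $\partial^l_sE_t=0$, unless $l\sim i$ and $s-t=a_l-a_i$. If these two conditions hold and $l\neq i$, then $s\ge t+k$, with $l\geq j$ in case of equality. In that case $\partial^l_sE_t=0$ by causality and the absence of algebraic loops.

Only $\partial^i_tE_t$ can remain. The linearization at the origin is time invariant, so it satisfies

$$
\lambda^{-k}z^j-\phi'(0)z^i=\beta d^i=\beta(w^i-D_iz^i)
$$

for a constant row $\beta$. As $(u,d)$ varies, the linearized trajectories fill $\mathcal B$. Hence (12) holds, and the structure is not reduced.

*Merging preserves identifiability.* By A.1 we have $c\ne0$, so $\chi'(0)\neq0$ whenever $f_i$ is generic. Up to any degree, the coefficients of $(f_i,f_j)$ and of $(f_i,f_j\circ\chi)$ then generate the same field over $\mathbb F$. Merging is therefore a bijection between the generic nonlinearities of the two structures.

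Suppose that the merged nonlinearity is identifiable. Any competitor of $f$ then agrees with $f$ in all blocks other than $j$, and satisfies $\tilde f_j\circ\chi=f_j\circ\chi$. So it equals $f$.

Conversely, suppose that the reduced structure has a nontrivial symmetry. Theorem 2 and Lemma 5 supply a distinct generic competitor. Undoing the merges turns it into a distinct competitor of $f$. Together with Theorem 2, this completes the proof. ∎

The resulting procedure is shown in Figure 1.

> 1. Check that every block lies on a path from $u$ to $y$. If not, $f$ is not identifiable.
> 2. Merge pairs satisfying (12) until none remain.
> 3. Solve (11). If it has a nonzero solution, $f$ is not identifiable.
> 4. Solve (10) for each nontrivial permutation. Then $f$ is identifiable exactly when none of these systems has a solution.

Fig. 1. Identifiability test for generic single-input nonlinearities.

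### 6.2 *Examples*

**Example 1.** Let A.1–A.3 hold, with single-output blocks. Suppose that $z$ is measurable and co-measurable, so that $\mathcal L_{zw}=\Psi_M\mathcal L_{yw}=\mathcal L_{zu}\Psi_C$.

Measurability implies that every symmetry fixes $z$ on $\mathcal B$. Its permutation is then trivial by A.3. Also, $X_{zz}$ and $X_{zw}$ vanish, by A.2 and the absence of algebraic loops.

Co-measurability lets $z$ range over the image of $\mathcal L_{zu}$ independently of $w$. So (11) splits into

$$
\mathcal L_{yw}X_{ww}=0,\qquad \mathcal L_{yw}X_{wz}\mathcal L_{zu}=0 .
$$

The first equation forces $X_{ww}=0$ by A.1. The second is the test of (Hsu *et al.*, 2006).

**Example 2.** Let $A$ be the adjacency matrix of a graph on $m\ge2$ vertices. Consider scalar blocks with one input $u$ and one output $y$:

$$
z=\mathbf 1u+(\lambda A+\lambda^2I)w,\qquad y=\mathbf 1^{\mathsf T}w .
$$

Here A.1 holds and all $a_i=0$. The term $\lambda^2I$ excludes mergeable pairs.

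A symmetry has the form $\tilde z=\Pi(X_1z+X_2w)$, $\tilde w=\Pi(X_3z+X_4w)$, with a permutation matrix $\Pi$ and diagonal matrices $X_1,\dots,X_4$. The undelayed terms in the equation for $\tilde z$ give $X_1=I$ and $X_2=0$. The equation for $y$ gives first $X_3=0$ and then $X_4=I$. What remains is $\Pi A=A\Pi$.

Thus $\mathbb G$ is the automorphism group of the graph. For an asymmetric graph, one input and one output identify all $m$ generic nonlinearities. This is so even though $\mathcal L_{yw}X\mathcal L_{zu}=\operatorname{tr}X$ vanishes on a subspace of dimension $m-1$.

The example also shows that Step 4 of the test cannot be omitted. Deciding identifiability is at least as hard as deciding whether a graph has a nontrivial automorphism.

## 7. CONVERGENCE PROPERTIES

We now add an unmeasured signal $e$:

$$
y=\mathcal L_{yu}u+\mathcal L_{ye}e+\mathcal L_{yw}w,\qquad z=\mathcal L_{zu}u+\mathcal L_{ze}e+\mathcal L_{zw}w. \tag{13}
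$$

Let $\|M\|_1=\sum_k\|M_k\|$, and put $\mathcal A=\mathcal L_{zw}-\mathcal L_{ze}\mathcal L_{ye}^{-1}\mathcal L_{yw}$. The following assumptions hold for this section.

**C.1** $\mathcal L$ and $\mathcal L_{ye}^{-1}$ are stable, $\mathcal L_{ye}(0)=I$, and $\mathcal L_{ze}(0)=0$.

**C.2** The pairs $v_t=(u_t,e_t)$, $t\geq0$, are i.i.d. The noise $e_t$ has zero mean and is independent of $u_t$. The support $W$ of $v_t$ is compact and contains a neighborhood of $0$.

**C.3** The true $f$ belongs to a class $\mathbb S$ of everywhere analytic, $\gamma$-Lipschitz maps that have the given block structure and vanish at $0$. This class is closed under locally uniform convergence. Moreover, $\gamma\|\mathcal L_{zw}\|_1<1$ and $\gamma\|\mathcal A\|_1<1$.

Assumption C.2 plays the role of persistence of excitation, and involves only exogenous signals.

An example of $\mathbb S$ is the set of maps vanishing at $0$ in the closed ball of radius $\gamma$ of the Gaussian kernel Hilbert space. For the kernel $e^{-|x-x'|^2/2}$, such maps are expansions in the orthonormal functions $e^{-|x|^2/2}x^\alpha/\sqrt{\alpha!}$, $\alpha\ne0$. A random element whose expansion coefficients are independent and have densities is almost surely generic.

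Given the data $(u,y)$ and a candidate $g\in\mathbb S$, the equations (13) with $\hat w=g(\hat z)$ recursively determine signals $\hat z$, $\hat w$ and $\hat e(g)$. Define

$$
\hat f_L\in\arg\min_{g\in\mathbb S}\ \frac1L\sum_{t=0}^{L-1}|\hat e_t(g)|^2 .
$$

For a kernel ball, this is the constrained estimator of (Hsu *et al.*, 2006), with $z$ now a decision variable.

**Theorem 4.** Let C.1–C.3 hold and let $f$ be generic. Suppose that $\mathcal L$, with $(u,e)$ regarded as its input, meets the conditions for identifiability in Theorem 2 or Theorem 3. Then, with probability 1, $\hat f_L\to f$ uniformly on every bounded set.

*Proof.* The class $\mathbb S$ is compact for locally uniform convergence, by the Arzelà–Ascoli theorem. Subtracting the true equations from the candidate equations gives

$$
\hat z=z+\mathcal A\,[g(\hat z)-f(z)],\qquad \hat e-e=\mathcal L_{ye}^{-1}\mathcal L_{yw}[f(z)-g(\hat z)].
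$$

Consider these equations, together with the equation for $z$, on bounded sequences extending into the infinite past. By C.3, the equations for $z$ and $\hat z$ are contractions in the supremum norm. Their Picard iterates are bounded and converge uniformly in $g$ and $v$.

The impulse responses are summable. So each coordinate of each iterate is continuous on the compact space $\mathbb S\times W^{\mathbf N}$, taken with the product topology. Hence there is a uniformly continuous function $\Delta$ on this space such that

$$
\hat e_t(g)=e_t+\Delta(g;v_t,\dots,v_0,0,0,\dots).
$$

We have $\Delta(f;\cdot)=0$. Also, $\Delta$ does not depend on the current noise value, since $\mathcal L_{ze}(0)=0$.

Replacing the trailing zeros by an i.i.d. past changes $\Delta$ by an amount that tends to zero uniformly as $t\to\infty$. Apply the ergodic theorem on a countable dense subset of $\mathbb S$, and use equicontinuity. With probability 1 and uniformly in $g$,

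$$
\frac1L\sum_{t<L}|\hat e_t(g)|^2\longrightarrow \mathbf E|e_0|^2+\mathbf E|\Delta(g;v)|^2 .
$$

The cross term vanishes by C.2.

Every limit point $g$ of $(\hat f_L)$ therefore satisfies $\mathbf E|\Delta(g;v)|^2=0$. The product measure has full support and $\Delta$ is continuous, so $\Delta(g;\cdot)=0$ on all of $W^{\mathbf N}$. Thus $\hat e=e$ for every sequence with values in $W$.

It follows that $g$ and $f$ define the same map from $(u,e)$ to $y$ near the origin. By Theorem 2 or 3 their germs agree, and by analyticity $g=f$. A sequence in a compact metric space with a single limit point converges to it. ∎

Since the test is applied with input $(u,e)$, noise that enters $z$ can supply excitation that $u$ does not.

## 8. CONCLUSION

For generic analytic nonlinearities, measurability and co-measurability are not needed for identifiability. Under A.1–A.3, the only obstruction is a static symmetry of the linear block, and the forward-path test is a special case of one linear equation. For single-input nonlinearities, the resulting test decides every structure of the form (1). Under C.1–C.3, passing the test implies consistency of the kernel estimate.

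Multi-input blocks that violate A.2 or A.3 are not covered, nor are nonlinearities that are non-generic or merely differentiable. We have given no convergence rate, and the optimization defining the estimate is in general not convex.

## REFERENCES

Abel, N.H. (1823). Méthode générale pour trouver des fonctions d'une seule quantité variable lorsqu'une propriété de ces fonctions est exprimée par une équation entre deux variables. In: *Œuvres Complètes*, Vol. 1, 1–10.

Albertini, F. and E.D. Sontag (1993). For neural networks, function determines form. *Neural Networks* **6**, 975–990.

Ax, J. (1971). On Schanuel's conjectures. *Annals of Mathematics* **93**, 252–268.

Boyd, S. and L.O. Chua (1985). Uniqueness of circuits and systems containing one nonlinearity. *IEEE Transactions on Automatic Control* **30**, 674–681.

Chiantini, L. and G. Ottaviani (2012). On generic identifiability of 3-tensors of small rank. *SIAM Journal on Matrix Analysis and Applications* **33**, 1018–1037.

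Fronzi, M. (2026). Global identifiability of shallow Kolmogorov–Arnold networks. arXiv:2612.09318.

Hsu, K., K. Poolla and T.L. Vincent (2008). Identification of structured nonlinear systems. *IEEE Transactions on Automatic Control* **53**, 2497–2513.

Hsu, K., T. Vincent and K. Poolla (2006). A kernel based approach to structured nonlinear system identification part II: Convergence and consistency. *Proceedings of the 2006 IFAC Symposium on System Identification*.

Lang, S. (2002). *Algebra, Revised 3rd Edition*. Springer. New York.

Ljung, L. (1978). Convergence analysis of parametric identification methods. *IEEE Transactions on Automatic Control* **23**, 770–783.

Loman, T.E., A.P. Browning and R.E. Baker (2026). Structural functional identifiability and model discovery in differential equation models. arXiv:2606.30289.

Vanelli, M. and J.M. Hendrickx (2024). Local identifiability of networks with nonlinear node dynamics. arXiv:2412.08472.

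Vizuete, R. and J.M. Hendrickx (2024). Nonlinear identifiability of directed acyclic graphs with partial excitation and measurement. arXiv:2409.03559.

Vizuete, R. and J.M. Hendrickx (2025). Path-based conditions for the identifiability of non-additive nonlinear networks with full measurements. arXiv:2510.20537.
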